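# A SPEED LIMIT FOR NEGATIVE ASSOCIATION: HOW FAST CAN SAFE ANTITHETIC SAMPLING GO?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Negative association guarantees that antithetic sampling does no harm in monotone problems. We determine what this guarantee costs on the unit interval. For averages over $k$ negatively associated uniform variables, the best worst-case variance over the unit ball of $C^r[0,1]$ has exact order $k^{-1-2\min(r,3)}$, for every integer $r\ge1$. Negative association therefore permits the optimal Monte Carlo rate if and only if $r\le3$. The lower bound already holds for the pair of integrands $u$ and $u^2$. The matching sampler comes from a new method of proving negative association, which allows arbitrary dependence within long runs of strata. In dimension two or more we prove stronger lower bounds, without matching constructions. Some quadratic polynomial always has variance at least of order $k^{-2}$, and no almost sure discrepancy bound can be of smaller order than $k^{-1/2}$. In particular, large scrambled nets with fixed parameters are not negatively associated in these dimensions.

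*Key words and phrases:* Antithetic variates, discrepancy, extreme antithesis, Latin hypercube sampling, minimax rate, negative association, stratification.

## 1. Setting Out - Safety and Speed

An antithetic sampler is asked to be both safe and fast. Craiu and Meng (2005, 2006) made the two demands precise. Safety is *negative association* (NA), under which coupling monotone Markov chains cannot inflate the variance of a monotone estimand. Speed is *extreme antithesis*, which for uniform variables means that linear functions are integrated without error. Their iterative Latin hypercube sampling is NA at every iteration, and it reaches extreme antithesis in the limit, on the antihype fractal.

It is natural to ask how much more speed is compatible with safety. On the antihype fractal the variance for $u^2$ is still of order $k^{-3}$, as it is for ordinary stratification. Reflecting points within strata (Haber (1967)) and shuffling them gives an NA sample with variance $O(k^{-5})$ for smooth integrands. We know of no NA sampler that has been shown to do better. Without NA, the optimal variance for integrands with $r$ derivatives is of order $k^{-1-2r}$ (Bakhvalov (1959)); see Dick (2011) and Chopin and Gerber (2024) for modern high-order methods.

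We show that NA samplers can reach $k^{-7}$ and can go no further. The phenomenon recalls Godunov's (1959) order barrier for monotone difference schemes, although the mechanism is different. Section 2 states the limits and Section 3 explains the one on the interval. Sections 4 and 5 build a sampler that attains it. Section 6 turns to higher dimensions.

## 2. The Posted Limits

### 2.1. Negatively associated samples

Throughout, "increasing" means nondecreasing in every coordinate.

**Definition 1.** Random vectors $U_1,\dots,U_k$ are NA if
$$\mathrm{Cov}\{\varphi(U_i,i\in I),\ \psi(U_j,j\in J)\}\le0$$
for all disjoint $I,J$ and all bounded measurable increasing $\varphi,\psi$. If each $U_i$ is also uniform on $[0,1]^d$, they form an *NA sample* in $[0,1]^d$, and we write $\hat h=k^{-1}\sum_ih(U_i)$.

We use the following facts from Joag-Dev and Proschan (1983). Unions of independent NA families are NA, and so are increasing functions of disjoint subfamilies. A uniformly random permutation of a fixed list of real numbers is NA. The expectation of a product of nonnegative increasing functions of distinct NA variables is at most the product of the expectations, so Hoeffding's inequality holds for NA variables.

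### 2.2. The limit on the interval

Let $\|h\|_{C^r}=\max_{0\le j\le r}\sup|h^{(j)}|$.

**Theorem 1.** *(a) Every NA sample of size $k$ in $[0,1]$ satisfies*
$$\mathrm{Var}\Big(\frac1k\sum_iU_i\Big)+\mathrm{Var}\Big(\frac1k\sum_iU_i^2\Big)\ge10^{-5}k^{-7}.$$

*(b) For each integer $r\ge1$ there is a constant $C_r$ such that, for every $k$, some exchangeable NA sample of size $k$ in $[0,1]$ satisfies*
$$\mathrm{Var}(\hat h)\le C_r\|h\|_{C^r}^2\,k^{-1-2\min(r,3)}\qquad\text{for all }h\in C^r[0,1].$$
*The same sample has $\mathrm{Var}(\hat h)\le C_r\|h\|_{C^r}^2k^{-1-2r}$ whenever $h^{(j)}(0)=h^{(j)}(1)=0$ for $2\le j<r$.*

Bakhvalov (1959) proved that any randomized method using $k$ function values has worst-case mean squared error at least $c_rk^{-1-2r}$ on the unit ball of $C^r[0,1]$. Together with Theorem 1 this gives
$$\inf_{\text{NA samples}}\ \sup_{\|h\|_{C^r}\le1}\mathrm{Var}(\hat h)\ \asymp\ k^{-1-2\min(r,3)}.\tag{2.1}$$
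The last sentence of Theorem 1 shows that the barrier comes from the two endpoints of the interval.

### 2.3. The limits in the cube

The star discrepancy of a point set is the largest difference, over boxes $[0,x)$, between the fraction of points in the box and its volume.

**Theorem 2.** *There is an absolute constant $c>0$ such that every NA sample of size $k$ in $[0,1]^d$, $d\ge2$, has the following properties.*

*(a) If $v_p$ is the largest value of $\mathrm{Var}(\hat h)$ over monomials $h$ of degree $p$, then $k^2v_1+kv_2\ge c$.*

*(b) If the star discrepancy is almost surely at most a number $D$, then $D\ge ck^{-1/2}$.*

By (a), an NA sample with extreme antithesis in each coordinate integrates some quadratic at only the plain Monte Carlo rate. The variance $O(k^{-3}\log^{d-1}k)$ of scrambled nets (Owen (1997)) is also out of reach. By (b), no randomization that preserves a discrepancy bound $o(k^{-1/2})$ is NA for large $k$.

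The closest earlier work concerns particular constructions or other dependence notions. Lemieux (2018) and Wiart, Lemieux and Dong (2021) proved *pairwise* negative dependence for certain scrambled nets. Wnuk, Gnewuch and Hebbinghaus (2020) and Doerr and Gnewuch (2021) showed that particular randomized point sets fail orthant-type conditions. Koike, Lin and Wang (2024) studied when NA is compatible with one constant sum. The lower bounds above apply to all NA samples, exchangeable or not.

## 3. Why There Is a Limit

The obstruction is an elementary inequality. Suppose that $x,x'\in R^k$, that $c=x_i'$ is a largest coordinate of $x'$, and that $x_j\le x_j'$ for all $j\ne i$. Then
$$\sum_j(x_j-c)^2-\sum_j(x'_j-c)^2\ge(x_i-c)^2.\tag{3.1}$$
Thus the top point cannot rise while the others fall without changing the sum or the sum of squares. But NA forces such pairs of configurations to occur.

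**Proof of Theorem 1(a).** The case $k=1$ is clear. Put $s=1-1/(2k)$, $t=1-1/(4k)$, $\epsilon=1/(96k^2)$, and
$$\Gamma=\Big\{x\in[0,1]^k:\ \Big|\sum x_j-\frac k2\Big|\le\epsilon,\ \Big|\sum x_j^2-\frac k3\Big|\le\epsilon\Big\}.$$
Write $x_{-i}$ for $x$ without its $i$th coordinate. Let $H_i$ be the set of vectors lying coordinatewise below $x'_{-i}$ for some $x'\in\Gamma$ with $x_i'=\max_jx'_j\le s$. It is a closed decreasing set.

If $x,x'\in\Gamma$, the left side of (3.1) is at most $6\epsilon=(t-s)^2$. Hence the event $\{U_{-i}\in H_i,\ U_i>t\}$ forces $U\notin\Gamma$. These $k$ events are disjoint, because on the $i$th one only $U_i$ exceeds $s$. With $p=P(U\notin\Gamma)$, NA gives
$$p\ge(1-t)\sum_iP(U_{-i}\in H_i)\ge\frac{P(U\in\Gamma,\ \max_jU_j\le s)}{4k}\ge\frac{1/2-p}{4k}.$$
So $p\ge1/(10k)$. By Chebyshev's inequality,
$$\mathrm{Var}\Big(\sum U_i\Big)+\mathrm{Var}\Big(\sum U_i^2\Big)\ge\epsilon^2p\ge10^{-5}k^{-5}.\qquad\square$$

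This proof also suggests how to attain the bound. It demands an error of size $k^{-2}$ in the sum, but only near an endpoint and only with probability of order $1/k$.

## 4. A Sampler That Reaches the Limit

Cut $[0,1]$ into $k$ equal *cells*. Call $Y=(Y_1,\dots,Y_k)$ *stratified* if $Y_j$ is uniform on the $j$th cell. Its *shuffle* is $X_i=Y_{\pi(i)}$, where $\pi$ is an independent uniform permutation.

We assemble $Y$ from blocks of consecutive cells. Both kinds of block use Archimedes' theorem: if $\omega$ is uniform on the sphere $S^2$ and $a$ is a unit vector, then $\langle\omega,a\rangle$ is uniform on $[-1,1]$.

### 4.1. Exact blocks

For every sufficiently large $m$ there are $a_0,\dots,a_{m-1}\in S^2$ over which every polynomial of degree less than $r$ has the same average as over $S^2$ (Seymour and Zaslavsky (1984)). For $0\le j<m^r$, let $t(j)$ be the sum of the base-$m$ digits of $j$, reduced modulo $m$. Prouhet's theorem (Wright (1959)) says that $\sum_{t(j)=i}j^p$ does not depend on $i$ when $0\le p<r$.

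Take $m^r$ consecutive cells, and displace the $j$th point from the center of its cell by $z_j/(2k)$, where $z_j=\langle\omega,a_{t(j)}\rangle$. Each point is uniform on its cell, and $\sum_jj^pz_j^q$ is nonrandom for $p,q<r$. Hence every polynomial of degree less than $r$ has a nonrandom sum over this *exact block*.

### 4.2. Guarded blocks

A *guarded block* has twelve cells, numbered starting from the nearer endpoint of $[0,1]$ and grouped into six adjacent pairs. Let $k$ be large and $\lambda_0=192/k$.

1. Draw a partition of $\{1,\dots,6\}$. Each partition with more than one part has probability $\lambda_0$, and the one-part partition takes the remaining probability.
2. Attach an independent uniform point of $S^2$ to each part. Let $\omega^l$ be the point attached to the part containing $l$.
3. Put $(z_1,\dots,z_6)=(\omega^1_1,-\omega^2_1,\omega^3_2,-\omega^4_2,\omega^5_3,-\omega^6_3)$. Displace the two points of pair $l$ from their cell centers by $z_l/(2k)$ and $-z_l/(2k)$.

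Each pair is symmetric about the common endpoint of its two cells, so linear functions always have a nonrandom sum over the block. With probability $1-O(1/k)$ the partition has one part. The displacements are then $(2k)^{-1}(\omega_i,-\omega_i,-\omega_i,\omega_i)$, $i=1,2,3$, for a single unit vector $\omega$. On this event every quadratic also has a fixed sum.

### 4.3. Restoring negative association

The next theorem is the heart of the construction. Depth is counted in cells from the top of $[0,1]$.

**Theorem 3.** *Let $\gamma\ge2$ be an integer, let $L=12\gamma+9$, and let $k$ be sufficiently large in terms of $\gamma$. Suppose a stratified vector $Y$ consists of the following mutually independent pieces: $L$ guarded blocks at each end and, between them, five runs of cells $A,B,C,B',A'$, listed from the top. Suppose the four boundaries between runs lie within $\sqrt k$ of the depths $2\sqrt k$, $2k/5$, $3k/5$ and $k-2\sqrt k$. Then the shuffle $X$ can be coupled with an exchangeable NA sample $U$ so that $E(U_i-X_i)^2\le6k^{-\gamma}$ for all $i$.*

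Nothing is assumed about the dependence within a run. We prove Theorem 3 in Section 5.

**Proof of Theorem 1(b).** For bounded $k$, independent sampling suffices. For large $k$, take $\gamma=2r+2$ and fill the $k-24L$ interior cells with independent exact blocks of the coprime sizes $m^r$ and $(m+1)^r$. Group these blocks into five runs, and let $U$ be given by Theorem 3. Let $\|h\|_{C^r}\le1$. Replacing $X$ by $U$ changes $\hat h$ by $O(k^{-r-1})$ in $L^2$, so it suffices to bound $\mathrm{Var}\sum_jh(Y_j)$.

By Taylor's theorem, the sum over an exact block is a constant plus $O(k^{-r})$. The exact blocks thus contribute $O(k^{1-2r})$ to the variance.

There are only $2L$ guarded blocks. If $r\le2$, or if $h$ satisfies the endpoint conditions, then $h$ is within $O(k^{-r})$ of a linear function on each of them, and they contribute $O(k^{-2r})$. Otherwise $r\ge3$, and the sum over a guarded block is a constant plus an error. This error is always $O(k^{-2})$, and it is $O(k^{-3})$ outside an event of probability $O(1/k)$. The contribution is then $O(k^{-5})$. Dividing by $k^2$ completes the proof. $\square$

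## 5. The Safety Inspection

The vector $Y$ is far from NA, so the negative dependence has to come from the shuffle. We show that revealing the label of one extreme cell creates enough negative covariance to pay for a partial disclosure of many other points.

### 5.1. Colors and signals

Fix a partition of $\{1,\dots,k\}$ into nonempty sets $I$ and $J$. Color cell $\pi(i)$ red if $i\in I$ and blue otherwise. Let $F$ be a bounded symmetric increasing function of the red points, and $G$ such a function of the blue points.

We reveal information in steps. Each step shows a signal $Z$ about $Y$, generated independently of the colors, together with the colors of one or two cells. Cells of unknown color are called *open*. They always form an interval, and their colors are uniformly distributed subject to the known totals.

Call a step *safe* if, given the past, the increments it produces in the conditional expectations of $F$ and $G$ have nonpositive covariance. If all steps are safe and $\mathcal F$ is the final information, orthogonality of martingale increments gives
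$$\mathrm{Cov}\{E(F\mid\mathcal F),E(G\mid\mathcal F)\}\le0.\tag{5.1}$$

We describe steps that close the top open cells. Steps at the bottom follow by reflecting $[0,1]$ and negating $F$ and $G$. In Sections 5.2 and 5.3 everything is conditional on the past, and the $n$ open cells are numbered from the top.

### 5.2. Closing one cell

Let $R$ be a subvector of $Y$ lying in open cells $1,\dots,w$, with $(R,Z)$ independent of the other coordinates of $Y$. Put $\theta=w/n$. Let $\rho$ be the law of $R$, and $\rho_Z$ its law given $Z$. The hypothesis below is a minorization of Doeblin's type.

**Lemma 1.** *If $\theta\le1/2$ and $\rho_Z\ge\theta\rho$ almost surely, then revealing $Z$ and the color of cell 1 is safe.*

**Proof.** If all open cells have the same color, one of the two increments vanishes. Otherwise define
$$f(R)=E(F\mid R),\qquad f_j(R)=E(F\mid R,\text{ cell }j\text{ blue}).$$
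Define $g$ and $g_j$ likewise from $G$, with red in place of blue. Since the number of blue cells is fixed, $f=n^{-1}\sum_jf_j$.

To compare $f_j$ with $f_1$, delete the specified blue cell in each case and give the other $n-1$ open cells the same colors, in order. Passing from $f_1$ to $f_j$ then moves each red point of cells $2,\dots,j$ up by one cell and leaves the other red points alone. A point that moves up a cell increases, whatever the positions within the cells. Therefore
$$f_j(R)\ge f_1(R)\ \text{ for all }j,\qquad f_j(R)\ge f^*:=\sup_{R'}f_1(R')\ \text{ for }j>w.$$
It follows that
$$\alpha=f^*-f_1\ge0,\qquad\beta=f-f^*+\theta\alpha\ge0,\qquad f-f_1=\beta+(1-\theta)\alpha.$$
Define $\alpha',\beta'\ge0$ from $g$ in the same way. Let a bar denote conditional expectation given $Z$.

Given $Z$, the color of cell 1 is a two-valued variable, and it contributes covariance $-(\bar f-\bar f_1)(\bar g-\bar g_1)$. The covariance of the whole step is thus
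$$\begin{aligned}K&=\mathrm{Cov}(\bar f,\bar g)-E[(\bar f-\bar f_1)(\bar g-\bar g_1)]\\&=-E[\bar\alpha\bar\beta'+\bar\alpha'\bar\beta]-(1-2\theta)E[\bar\alpha\bar\alpha']-E(\beta-\theta\alpha)\,E(\beta'-\theta\alpha').\end{aligned}$$
Consequently
$$K\le-E[\bar\alpha\bar\beta'+\bar\alpha'\bar\beta]-(1-2\theta)E[\bar\alpha\bar\alpha']+\theta(E\alpha\,E\beta'+E\alpha'\,E\beta).\tag{5.2}$$
So far the minorization has not been used. It gives $\bar\alpha\ge\theta E\alpha$ and $\bar\alpha'\ge\theta E\alpha'$, so $K\le0$. $\square$

### 5.3. Closing an antithetic pair

The first point of an antithetic pair determines the second, so Lemma 1 does not apply to it. We use the color of the second cell as well.

Suppose cells 1 and 2 hold $x_0+V$ and $x_0-V$, where $x_0$ is their common endpoint. Let $R$ lie in cells $3,\dots,w$, with $(V,R,Z)$ independent of the other coordinates of $Y$. Define $\theta,\rho,\rho_Z$ as before.

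**Lemma 2.** *If $Z$ determines $V$ and $\rho_Z\ge\lambda\rho$ almost surely for some $\lambda\ge8\theta$, then revealing $Z$ and the colors of cells 1 and 2 is safe.*

**Proof.** We may again assume that both colors are present. Inequality (5.2) holds with $(V,R)$ in the role of $R$. Since $f_1$ involves $V$ only through $x_0-V$, the function $\alpha$ is increasing in $V$.

We first note that nonnegative functions $\chi,\chi'$ of $(V,R)$, both increasing in $V$, satisfy
$$\lambda E\chi\,E\chi'\le2E[\bar\chi\bar\chi'].\tag{5.3}$$
Indeed, if $(\tilde V,\tilde R)$ is an independent copy of $(V,R)$, then
$$\bar\chi\ge\lambda E[\chi(V,\tilde R)\mid Z]\ge\lambda E[\chi(\tilde V,\tilde R)1_{\{\tilde V\le V\}}\mid Z].$$
Multiply by $\bar\chi'$, take expectations, and add the same inequality with $\chi$ and $\chi'$ interchanged.

Use subscripts such as $br$ for conditioning on cell 1 being blue and cell 2 red. Let $q$ be the probability that cell 1 is blue, and put
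$$a'=q(g_{br}-g_1),\qquad b'=q(g_b-g_{br}),\qquad e=f_1-f_{bb}.$$
If only one open cell is blue, then $b'=0$ and we set $e=0$.

The comparison in Lemma 1, applied to cells $2,\dots,n$, gives $e\ge0$, $b'\ge0$ and $g_{rb}\ge g_1$. Also $g_{br}\ge g_{rb}$, so $a'\ge0$. The function $a'$ is increasing in $V$, because $g_{br}$ increases and $g_1$ decreases with $V$. Finally,
$$a'+b'=g-g_1=\beta'+(1-\theta)\alpha'.$$

When $f_{bb}$ is defined, $\alpha+e=f^*-f_{bb}$ is nonnegative and free of $V$. Hence $\bar\alpha+\bar e\ge\lambda E\alpha$. In either case,
$$\lambda E\alpha\,Eb'\le E[(\bar\alpha+\bar e)\bar b'].$$
Adding (5.3) for $\alpha$ and $a'$, we obtain
$$\lambda E\alpha\,E\beta'\le2E[\bar\alpha(\bar\beta'+\bar\alpha')]+K_b,\qquad K_b:=E[\bar e\,\bar b']\ge0.$$
Here $-K_b$ is exactly the covariance contributed by the second color on the event that the first is blue. Interchanging the colors gives the same bound for $\lambda E\alpha'E\beta$, with a term $K_r\ge0$.

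Since $\theta\le\lambda/8\le1/8$, substitution in (5.2) yields $K\le(K_b+K_r)/8$. The covariance of the step is $K-K_b-K_r\le0$. $\square$

### 5.4. The itinerary

These lemmas do not allow a run to be revealed at once, so we reveal it gradually, in the spirit of stochastic localization (Eldan (2013)). Suppose a run $R$ has current conditional law $\rho$. A *$\lambda$-hint* $Z$ equals $R$ with probability $1-\lambda$, and is otherwise an independent draw from $\rho$. The pair $(R,Z)$ is exchangeable, so
$$\rho_Z=\lambda\rho+(1-\lambda)\delta_Z.$$
Let $\kappa(\rho)$ be the probability that two independent draws from $\rho$ differ. Expanding the mixture gives
$$E\kappa(\rho_Z)=(2\lambda-\lambda^2)\kappa(\rho).\tag{5.4}$$

The signals below are generated separately for the pieces of $Y$, so the pieces stay conditionally independent. At all times $n\ge k/2$.

**Stage 1.** Close the top guarded blocks pair by pair, showing $\omega^l$ at pair $l$.

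For $l\le5$, let $R$ consist of the later points of the same block. Then $8\theta\le\lambda_0$, and we must check that $\rho_Z\ge\lambda_0\rho$. The sphere points already shown almost surely determine the restriction of the partition to their indices. Conditioning on them simply renormalizes the prior on the compatible partitions.

Thus $\rho$ is a mixture of laws $\rho^Q$, indexed by the compatible partitions $Q$ of $\{1,\dots,6\}\setminus\{l\}$. Once $\omega^l$ is shown, extend $Q$ by placing $l$ with the earlier indices that have the same sphere point, or alone if there are none. Under this extension $R$ still has law $\rho^Q$, and the extension has conditional probability at least $\lambda_0$. Hence $\rho_Z\ge\lambda_0\sum_Q\rho^Q\ge\lambda_0\rho$, and Lemma 2 applies.

For $l=6$ nothing remains of the block. We take $R$ to be the run $A$, and show a $48k^{-1/2}$-hint about it along with $\omega^6$. Since $w\le3\sqrt k$, Lemma 2 applies again.

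**Stage 2.** Do the same at the bottom, with hints about $A'$.

**Stage 3.** Close the cells of $A'$ one by one, each with a $1/2$-hint about $B'$. Then close those of $A$, each with a $1/2$-hint about $B$. Here $\theta=2/5+o(1)$, so Lemma 1 applies.

**Stage 4.** Close the cells of $B$ one by one. At each of the last $\lceil\sqrt k\rceil$ steps, give a $1/2$-hint about $C$. For these steps $\theta=1/3+o(1)$, and for the earlier ones we take $R$ empty and $w=0$. Lemma 1 applies to all of them.

Every step is safe, so (5.1) holds. At the end the guarded blocks are known. The runs $A,A'$ have received $L$ hints each, and $B,B',C$ at least $\sqrt k/2$ each. Let $\kappa$ be the probability, given $\mathcal F$, that two conditionally independent copies of $Y$ differ. It depends only on the signals. With $\eta=k^{-\gamma}$, (5.4) gives, for large $k$,
$$E\kappa\le2(96k^{-1/2})^L+3(3/4)^{\sqrt k/2}\le\frac{\eta^6}{18k^4}.\tag{5.5}$$

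### 5.5. Absorbing what remains

The remaining uncertainty is tiny, but NA is an exact inequality. We absorb it with a little negatively dependent noise.

For a vector $x$, let $N(x)$ be obtained by treating the coordinates independently: each becomes $-1$ with probability $\eta$, becomes $2$ with probability $\eta$, and is otherwise kept. Independently, let $\tau$ equal each of $1,\dots,k$ with probability $\eta$, and equal $0$ otherwise. Let $\tilde X$ be $N(X)$ with coordinate $\tau$ set to $2$ when $\tau\ne0$. We show that $\tilde X$ is NA.

Take bounded increasing functions $\varphi$ of $\tilde X_I$ and $\psi$ of $\tilde X_J$. It suffices to consider complementary $I,J$. By exchangeability we may average over permutations within $I$ and within $J$, and so assume $\varphi,\psi$ symmetric. Writing $x^{i\leftarrow a}$ for $x$ with coordinate $i$ set to $a$, define
$$F_0(x)=E\varphi(N(x)),\qquad F_1(x)=\frac1{|I|}\sum_{i\in I}E\varphi\big(N(x)^{i\leftarrow2}\big).$$
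Define $G_0,G_1$ from $\psi$ likewise. All four functions are symmetric and increasing. The following lemma is proved in the Appendix.

**Lemma 3.** *For each set of red cells there is a number $\Lambda\ge0$ such that, as the red points range over those cells, $F_0$ and $F_1$ each oscillate by at most $2\Lambda$, while $F_1-F_0\ge\eta^2\Lambda/(3k^2)$.*

Let $\Lambda'$ be the corresponding number for the blue cells. Put $M=E(\Lambda\mid\mathcal F)$ and $M'=E(\Lambda'\mid\mathcal F)$. These depend only on the revealed colors, so $(M,M')$ is independent of $\kappa$.

Let $\sigma=1_{\{\tau\in I\}}$ and $\sigma'=1_{\{\tau\in J\}}$. Given $(X,\sigma,\sigma')$, the variables $\varphi(\tilde X_I)$ and $\psi(\tilde X_J)$ are independent, with means $F_\sigma$ and $G_{\sigma'}$. Their covariance therefore equals $\mathrm{Cov}(F_\sigma,G_{\sigma'})$. We split it into four contributions by revealing information in the following order.

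1. Reveal $\mathcal F$. The contribution is nonpositive, by (5.1) applied to the averages of $F_\sigma$ and $G_{\sigma'}$ over $\tau$.
2. Reveal $(\sigma,\sigma')$. Since $\mathrm{Cov}(\sigma,\sigma')=-|I||J|\eta^2$, Lemma 3 bounds the contribution by $-\eta^6E(MM')/(9k^4)$.
3. Reveal $Y$. As functions of $Y$, the two conditional means oscillate by at most $2M$ and $2M'$. A covariance is half the expected product of differences between two independent copies. So the contribution is at most $2E(\kappa MM')=2E\kappa\,E(MM')$.
4. Reveal the remaining colors. The contribution is nonpositive, because a random permutation of fixed numbers is NA.

By (5.5), the second contribution outweighs the third. Hence $\tilde X$ is NA.

It remains to restore the marginals. Let $a=P(\tilde X_i=-1)$ and $b=P(\tilde X_i=2)$, so that $a+b\le3\eta$. With fresh independent uniforms $W_i$, put
$$U_i=\begin{cases}aW_i,&\tilde X_i=-1,\\ a+(1-a-b)\tilde X_i,&\tilde X_i\in[0,1],\\1-b+bW_i,&\tilde X_i=2.\end{cases}$$
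Each $U_i$ is uniform and is increasing in $(\tilde X_i,W_i)$. Thus $U$ is an exchangeable NA sample, and $E(U_i-X_i)^2\le3\eta+9\eta^2\le6\eta$. This proves Theorem 3. $\square$

## 6. Slower Traffic in Higher Dimensions

To prove Theorem 2 we compare the sample with a hybrid whose two coordinates come from independent copies. Below, $c$ and $C$ are positive absolute constants, and $\|\cdot\|$ is the $L^2$ norm.

Let $\xi_j$ and $\zeta_j$ be the first two coordinates of $U_j$, each reduced by $1/2$. Let $\zeta'$ be an independent copy of the vector $\zeta$, and put $W=\sum_j\xi_j\zeta_j'$. Then $EW=0$. Since all off-diagonal covariances are nonpositive,
$$EW^2=\sum_{j,l}\mathrm{Cov}(\xi_j,\xi_l)\,\mathrm{Cov}(\zeta_j,\zeta_l)\ge\frac k{144}.\tag{6.1}$$

Each of the vectors $\xi+\zeta$, $\xi+\zeta'$ and $\xi-\zeta'$ is NA. A real function $\chi$ with Lipschitz constant $K$ is a difference of two increasing functions with the same constant. So any of these three vectors $w$ satisfies
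$$\mathrm{Var}\sum_j\chi(w_j)\le CK^2k.\tag{6.2}$$

### 6.1. The variance bound

**Proof of Theorem 2(a).** Put $s=k^{-1/2}$ and $\delta^2=kv_1+v_2+k^{-2}$. For an index set $I$, let
$$P_I=\prod_{j\in I}(1+2is\xi_j),\qquad Q_I=\prod_{j\notin I}(1+2is\zeta_j).$$
All their partial derivatives are bounded in modulus by $4s$.

We use Newman's (1984) covariance comparison. Let $P$ be the real or imaginary part of $P_I$, and $Q$ the real or imaginary part of $Q_I$. The functions $4s\sum_I\xi_j\pm P$ and $4s\sum_{I^c}\zeta_j\pm Q$ are increasing. Adding the resulting NA inequalities in pairs gives
$$|\mathrm{Cov}(P,Q)|\le-16s^2\,\mathrm{Cov}\Big(\sum_I\xi_j,\sum_{I^c}\zeta_j\Big)\le-16s^2\,\mathrm{Cov}\Big(\sum_j\xi_j,\sum_j\zeta_j\Big)\le16kv_1.$$
The middle inequality holds because $\mathrm{Cov}(\xi_j,\zeta_l)\le0$ for all $j,l$, with equality when $j=l$. Averaging $\mathrm{Cov}(P_I,Q_I)$ over all $2^k$ sets $I$, we get
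$$\Big|E\prod_j\{1+is(\xi_j+\zeta_j)\}-E\prod_j\{1+is(\xi_j+\zeta'_j)\}\Big|\le C\delta^2.\tag{6.3}$$

Let $\ell(w)=\log(1+isw)$. The sums $\sum\ell(\xi_j+\zeta_j)$ and $\sum\ell(\xi_j+\zeta_j')$ have the same mean, and their real parts lie in $[0,1/2]$. Let $T$ and $T'$ be these sums after centering. Then (6.3) gives $|Ee^T-Ee^{T'}|\le C\delta^2$.

On $[-1,1]$ we have $\ell(w)=isw+s^2w^2/2+\chi(w)$ with $|\chi'|\le s^3$. By (6.2) and the definitions of $v_1$ and $v_2$,
$$\|T\|\le C\delta,\qquad T'=s^2W+R,\qquad ER=0,\qquad\|R\|\le C\delta.$$
Put $a=\|s^2W\|$ and note that $|s^2W|\le1/4$. Since $|e^z-1-z|\le C|z|^2$ when $\mathrm{Re}\,z\le1$,
$$|Ee^T-1|\le C\delta^2,\qquad|Ee^{T'}-Ee^{s^2W}|\le\big|E[(e^{s^2W}-1)R]\big|+C\delta^2\le C(a\delta+\delta^2).$$
On the other hand, $Ee^{s^2W}\ge1+a^2/3$. Hence $a^2\le C(a\delta+\delta^2)$, and so $a\le C\delta$.

By (6.1), $a^2\ge1/(144k)$. Therefore $k^2v_1+kv_2+1/k\ge c$, which proves the claim for large $k$. Theorem 1(a), applied to one coordinate, covers the remaining $k$. $\square$

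### 6.2. The discrepancy bound

**Proof of Theorem 2(b).** Now let $s\le1/2$ be a small constant and let $\ell(w)=\log(1+sw)$. Let $T$ and $T'$ be the centered sums of $\ell(\xi_j-\zeta_j)$ and of $\ell(\xi_j-\zeta_j')$.

The product $\prod_I(1+2s\xi_j)$ is increasing and $\prod_{I^c}(1-2s\zeta_j)$ is decreasing, so their covariance is nonnegative. Averaging over $I$ gives $Ee^{T'}\le Ee^T$. The Koksma–Hlawka inequality (Niederreiter (1992)) bounds the integration error by $D$ times the Hardy–Krause variation of the integrand. It gives $|T|\le CkD$, and thus
$$Ee^{T'}\le e^{CkD}.\tag{6.4}$$

Expanding as before, $T'=s^2W+R$ with $\|R\|\le C(skD+s^3\sqrt k)$. Fix $s$ small, and suppose that $D\le c_0k^{-1/2}$ for a sufficiently small $c_0$, since otherwise there is nothing to prove. Then (6.1) gives $\|T'\|\ge c\sqrt k$.

The variable $T'$ is a sum of bounded centered NA variables, so $E(T')^4\le Ck^2$ by Hoeffding's inequality. Hölder's inequality now gives $ET'_+=E|T'|/2\ge c\sqrt k$. By Jensen's inequality,
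$$Ee^{T'}\ge Ee^{T'_+}-1\ge e^{c\sqrt k}-1.$$
Comparison with (6.4) proves the claim for large $k$. For the other $k$, use the trivial bound $D\ge1/(2k)$. $\square$

## 7. Two Questions for the Road

The rate (2.1) is exact, but our constants are large and our sampler does not have an exactly constant sum. Can one sampler combine NA, exact extreme antithesis and variance $O(k^{-7})$? The blocks of Section 4 have constant sums when $r\ge2$, so only the noise of Section 5.5 stands in the way.

In dimension two or more we have proved only lower bounds. Is there an NA sample in the square with variance $k^{-2+o(1)}$ for all smooth integrands? Our proof of Lemma 1 relies on the total order of the cells, and does not extend to the square.

## Appendix

We prove Lemma 3. Let $x$ and $x'$ range over configurations with one point in each red cell. Define
$$D_i(x)=E\varphi\big(N(x)^{i\leftarrow2}\big)-E\varphi\big(N(x)^{i\leftarrow-1}\big),\qquad D(x)=\sum_iD_i(x),\qquad\Lambda=\sup_xD(x).$$
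Since coordinate $i$ of $N(x)$ equals $-1$ with probability $\eta$,
$$\eta D(x)/k\le F_1(x)-F_0(x)\le D(x).\tag{A.1}$$

The cells are ordered. So after sorting, $x'$ lies below the vector obtained from $x$ by replacing its lowest point with $2$. It also lies above the vector obtained by replacing the highest point with $-1$. Changing coordinate $i$ of $x$ alters $F_0$ by at most $D_i(x)$. Hence $F_0(x')-F_0(x)\le D(x)\le\Lambda$, and by (A.1) the oscillation of $F_1$ is at most $2\Lambda$.

Next write $D_i(x)=\varphi_+(x_{-i})-\varphi_-(x_{-i})$, where $\varphi_\pm$ are the two terms in its definition. Both are symmetric and increasing. Changing coordinate $j\ne i$ of $x$ alters either of them by at most $D_j(x)/\eta$. This is because $D_j(x)$ is the mean of a nonnegative difference, and the noise sets coordinate $i$ to each of $2$ and $-1$ with probability $\eta$.

Apply the upper comparison above to $\varphi_+$ and the lower one to $\varphi_-$. This gives
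$$D_i(x')\le D_i(x)+2D(x)/\eta,$$
which is also trivially true when $|I|=1$. Summing over $i$ and taking the supremum over $x'$, we obtain $\Lambda\le3kD(x)/\eta$. By (A.1), $F_1-F_0\ge\eta^2\Lambda/(3k^2)$. $\square$
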